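# THE TRAVELING-SALESMAN PROBLEM AND MINIMUM BASES OF MATROIDS: A LOWER BOUND ON THE GAP

Claude

*Autonomous unpublished manuscript*

Held and Karp bound the cost of an optimum tour by regarding tours as bases of the matroid of 1-trees and pricing the remaining constraints with multipliers. This paper asks how much can be gained from a better matroid. We allow any matroid on any ground set, any assignment of bases to tours, and any valid linear side constraints, provided that these are fixed before the distances are known. We show that there are absolute constants $\epsilon,\delta>0$ with the following property. For large $n$, every such scheme with at most $\exp(n^\delta)$ elements and inequalities leaves a gap of at least $\epsilon n$ on some $n$-city problem with distances between 1 and 2, however the multipliers are chosen. No complexity assumption is made, and the matroid need not have a short description.

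THE METHOD OF Held and Karp [7] rests on three facts. Tours are bases of a matroid; a minimum base is found by the greedy algorithm; and linear equations satisfied by all tours can be added to the objective function with arbitrary multipliers. Their paper shows by example that a gap may remain, and ends by tracing the gap to the behavior of intersections of matroids.

Nothing in the method requires the matroid of 1-trees. The elements could be directed edges, short paths, or objects with no meaning in the graph. A matroid on $N$ elements can impose exponentially many inequalities at once, so one might hope that a well-chosen matroid of polynomial size would make the relative gap as small as desired. We prove that no such matroid exists, even for distances that satisfy the triangle inequality.

We first reduce the question to one about the correlation of a sign vector with a small set of pseudorandom sign vectors. Supposing that good multipliers exist for every objective, we apply them to a random objective built from many Gaussian blocks. We then make the multipliers affine in each block, and replace the blocks one at a time by pseudorandom ones. These steps increase the bound only slightly, but they increase the true optimum a great deal, which is a contradiction.

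The main tool is a theorem about short sequences of exchanges between bases. Its proof is deferred to section 6.

## 1. THE TRAVELING-SALESMAN PROBLEM AND ITS MATROID RELAXATIONS

LET THE EDGES of the complete graph on $n$ cities have weights $c_{ij}$. Write $c(T)$ for the weight of a tour $T$, and $C^*$ for the least such weight. A *matroid relaxation* for $n$ cities consists of

(i) a matroid on a finite set $V$;

(ii) a base $B_T$ for each tour $T$;

(iii) nonnegative real functions $\beta_1,\dots,\beta_k$ on the set of tours.

Its *size* is $|V|+k$. For $u\in\mathbb R^V$, put $u(B)=\sum_{v\in B}u_v$. A *system of multipliers* for $c$ is a triple $\pi=(u_0,u,\lambda)$, with $u_0$ real and $\lambda\ge0$, such that

$$c(T)=u_0+u(B_T)+\sum_j\lambda_j\beta_j(T)\qquad\text{for every tour }T.\tag{1}$$

It yields the lower bound $w(\pi)=u_0+\min_B u(B)$, where $B$ ranges over all bases. The *gap* is $f(\pi)=C^*-w(\pi)\ge0$.

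The $\beta_j$ are the slacks of the side inequalities. Side equations need not be listed or counted, because adding a multiple of an equation satisfied by every $B_T$ preserves (1). The bound of reference 7 is the case of the 1-tree matroid, with $B_T=T$, $k=0$, $u_{ij}=c_{ij}+\pi_i+\pi_j$, and $u_0=-2\sum_i\pi_i$.

THEOREM 1. *There are absolute constants $\epsilon,\delta>0$ such that the following holds for all sufficiently large $n$. For every matroid relaxation of size at most $\exp(n^\delta)$, there are weights $1\le c_{ij}\le2$ for which every system of multipliers has $f(\pi)\ge\epsilon n$.*

These weights satisfy the triangle inequality. Since $C^*\le2n$, every bound obtainable for them is at most $(1-\epsilon/2)C^*$.

In the proof it is convenient to maximize. Define

$$h(u)=\max_Bu(B),\qquad \sigma_B(u)=h(u)-u(B).$$

The function $\sigma_B$ is nonnegative and convex, and it is unchanged when a constant is added to all weights. A base chosen by the greedy algorithm for $u$ is also maximum for the indicator vector of every level set $\{v:u_v>t\}$. Since all bases have the same size, it follows that

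$$\sigma_B(u)=\int_{-\infty}^{\infty}\sigma_B(1_{\{u>t\}})\,dt.\tag{2}$$

The integrand is a nonnegative integer.

## 2. RELATION TO EXTENDED FORMULATIONS

CONSIDER A LINEAR program with $k$ inequalities whose feasible region projects onto a set containing all tours. Choose a feasible point above each tour $T$, and let $\beta_j(T)$ be its $j$th slack. By duality, the value of the program is a bound $w(\pi)$ with $V$ empty. Thus matroid relaxations include all linear extended formulations.

Much is known about this special case. Fiorini, Massar, Pokutta, Tiwary, and de Wolf [5] proved that exact formulations have size $2^{\Omega(\sqrt n)}$. Kothari, Meka, and Raghavendra [9] obtained constant gaps at size $\exp(n^{\Omega(1)})$ for constraint-satisfaction problems. The recent reference 18 treats both linear and semidefinite formulations, using bounded independence, and excludes size $\exp(o(n))$ within a factor 1.0088 for the metric traveling-salesman problem. When $V$ is empty, that result is stronger than Theorem 1.

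What is new in Theorem 1 is that the matroid is charged only for its elements, and not for the inequalities it imposes. Rothvoss [15] showed that some matroid polytopes need linear formulations of exponential size. Reference 18 gives explicit matroids with no small linear or semidefinite formulation, even an approximate one. So the matroid cannot be replaced by a small program. Writing out its rank inequalities and applying the results above gives a lower bound on $|V|$ that is only linear in $n$.

Hardness of approximation [14] does not settle the question either, since it is conditional and applies only to relaxations that can be computed efficiently. We know of no earlier unconditional result excluding matroid relaxations of polynomial size with arbitrarily small constant relative gap.

Several ideas in the proof are borrowed. Evaluating a low-degree projection at a planted instance is in the spirit of pseudo-calibration [1]. Sums of many vectors of bounded independence, and hierarchies of noise levels, are used by Kane [8] and by O'Donnell, Servedio, and Tan [12] to fool polynomial threshold functions. Cutting a metric at successive scales is familiar from tree embeddings [4].

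## 3. A CORRELATION PROBLEM

LET $m$ BE a large power of two, and put

$$q=\lfloor m^{1/100}\rfloor,\qquad L=q^{20},\qquad K=qL^2.$$

Index the coordinates of $\mathbb R^m$ by the field with $m$ elements. A polynomial $P$ of degree less than $2q$ over this field defines a *codeword* $r\in\{\pm1\}^m$, whose $i$th coordinate is determined by the first bit of $P(i)$. When $P$ is uniformly random, any $2q$ coordinates of $r$ are independent and uniform.

Let $\mathcal X$ be the set of sign vectors of the real combinations $y_1r_1+\dots+y_Kr_K$ of $K$ codewords that have no zero coordinate.

For $x\in\mathcal X$, the system $x_i\sum_ky_kr_k(i)\ge1$, $1\le i\le m$, is feasible. By Cramer's rule, it has an integer solution with $|y_k|\le K!$. Hence $x$ has a description of $O(Kq\log m+K^2\log K)=o(m)$ bits, from which it can be computed in polynomial time. In particular $\ln|\mathcal X|=o(m)$. For uniformly random $a\in\{\pm1\}^m$, the usual bound on a maximum of sums of random signs gives

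$$\mathbb E\max_{x\in\mathcal X}a\cdot x\le\sqrt{2m\ln|\mathcal X|}=o(m).\tag{3}$$

The next theorem says that a small matroid relaxation cannot estimate these maxima.

THEOREM 2. *Let $m$ be sufficiently large. Let $B_x$, $x\in\mathcal X$, be bases of a matroid on $V$, and let $\beta_1,\dots,\beta_k$ be nonnegative functions on $\mathcal X$, with $|V|+2k\le e^{q/10}$. Suppose that for each $a\in\{\pm1\}^m$ there are $u(a)$, $\lambda(a)\ge0$, and $\gamma(a)$ such that*

$$\sigma_{B_x}(u(a))+\sum_j\lambda_j(a)\beta_j(x)=\gamma(a)+\max_{x'\in\mathcal X}a\cdot x'-a\cdot x\qquad(x\in\mathcal X).\tag{4}$$

*Then $\gamma(a)>m/50$ for some $a$.*

The proof occupies sections 4 to 6. To pass to tours we use Dinur's theorem on assignment testers (reference 3, section 9), with its constraints written as clauses:

*There is a constant $\alpha_0>0$ such that every satisfiable Boolean circuit can be converted into a formula of polynomial size, with clauses of bounded length, on the input variables and some auxiliary variables. Every accepted input extends to a satisfying assignment. An assignment whose input part has relative Hamming distance $\theta$ from the set of accepted inputs violates at least a fraction $\alpha_0\theta$ of the clauses.*

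LEMMA 1. *There are constants $\delta_0,\epsilon_0>0$ with the following property. Let $n$ be large, and let $m$ be the largest power of two not exceeding $n^{\delta_0}$. There are tours $T_x$ for $x\in\mathcal X$, weights $1\le c^a_{ij}\le2$ and numbers $b(a)$ for $a\in\{\pm1\}^m$, and a number $\kappa\ge\epsilon_0n/m$, such that*

$$c^a(T_x)=b(a)-\kappa\,a\cdot x.$$

*Moreover, for each $a$, some $T_x$ is an optimum tour for $c^a$.*

*Proof.* Take a circuit that accepts a pair consisting of a vector $x\in\mathcal X$ and a description of it. It has at most $2m$ inputs. Let $\Psi$ be the corresponding formula, with $\ell$ clauses, and identify "true" with $+1$. Choose $\delta_0$ so that $\ell,m\le\sqrt n$. Let $\alpha$ be a small constant.

*Bounding the occurrences.* We use the construction of reference 13. Repeat each clause $\lfloor\alpha n/\ell\rfloor$ times. Replace each variable by a set of copies, one for each occurrence. Give each $x_i$ a further $J=\lfloor\alpha n/m\rfloor$ copies, called *marked*. On each set of copies place a bounded-degree expander, in which every set $A$ of at most half the vertices is left by at least $|A|$ edges. For each edge, add two clauses asserting that its ends are equal.

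The new formula $\Psi'$ has size $O(\alpha n)$, and each variable occurs $O(1)$ times. Every $x\in\mathcal X$ extends to a satisfying assignment. We also have the following converse.

(∗) If an assignment violates $t$ clauses of $\Psi'$, then for some $x\in\mathcal X$ all but $O(t)$ marked copies agree with $x$.

To see this, give each variable of $\Psi$ the majority value of its copies. By expansion, at most $t$ copies disagree with their majority. The majority assignment therefore violates at most $2t$ of the repeated clauses, and so a fraction $O(t/(\alpha n))$ of $\Psi$. Its $x$-part is then within Hamming distance $O(tm/(\alpha n))$ of $\mathcal X$. Multiplying by $J$ gives (∗).

*The graph.* We use the textbook reduction to Hamiltonian circuits [17]. For a variable $y$ with $d$ occurrences, take a path of nodes $y_0,\dots,y_{3d+2}$, with arcs in both directions. Arrange these paths cyclically, with arcs from both ends of each path to both ends of the next. Take one node for each clause. If the $j$th occurrence of $y$ is in clause $C$, add the arcs $y_{3j-1}\to C\to y_{3j}$ when the occurrence is positive, and $y_{3j}\to C\to y_{3j-1}$ when it is negative.

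Now replace each node $v$ by an undirected path of three cities from $v^-$ to $v^+$, and each arc $v\to v'$ by the edge $\{v^+,v'^-\}$. For small $\alpha$ there are at most $n$ cities. Lengthen one of the three-city paths to make exactly $n$, and call the graph $H$.

A satisfying assignment gives a tour in $H$. It traverses the paths of true variables upward and those of false variables downward, and it visits each clause by a detour from one true literal. For each $x\in\mathcal X$, let $T_x$ be such a tour for an assignment extending $x$.

Give weight 2 to the edges outside $H$, and weight $3/2$ to those in $H$, with one exception. If $y$ is a marked copy of $x_i$, the edge representing $y_0\to y_1$ is called *marked* and gets weight $3/2-\eta a_i$. Here $\eta\le1/2$ is a small positive constant. Then

$$c^a(T_x)=3n/2-\eta J\sum_ia_i(1+x_i)/2,$$

which has the required form with $\kappa=\eta J/2$.

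*Optimality.* Let $T$ be any tour, and let $t$ be the number of its edges outside $H$. Call a node *sound* if none of these edges touches its cities. At most $2t$ nodes are unsound. At a sound node, the interior cities force $T$ to use the whole path from $v^-$ to $v^+$, so $T$ uses exactly one entering arc and one leaving arc. It cannot use both arcs between two sound nodes, since they would form a subtour.

Consider a variable $y$ whose nodes are all sound. Each of $y_1,y_4,\dots,y_{3d+1}$ has only two neighbors, and so is passed either upward or downward. Suppose $y_{3j-2}$ were passed upward and $y_{3j+1}$ downward. Then both $y_{3j-1}$ and $y_{3j}$ would have to leave for the clause node, whereas only one of them has such an arc. In the opposite case both would have to be entered from the clause node, which is equally impossible.

Thus all these nodes are passed in the same direction. Call $y$ true if the direction is upward. The arc $y_0\to y_1$ is then used exactly when $y$ is true. An arc from this path to a clause node can be used only if the corresponding literal is true.

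Assign the remaining variables, at most $2t$ of them, arbitrarily. A violated clause either has an unsound node or contains one of these variables, so $O(t)$ clauses are violated. By (∗), $T$ agrees with some $T_x$ on all but $O(t)$ marked edges. Hence

$$c^a(T)\ge c^a(T_x)+t/2-O(\eta t)\ge c^a(T_x)$$

when $\eta$ is small enough. This completes the proof.

*Proof of Theorem 1.* Take $\delta=\delta_0/200$ and $\epsilon=\epsilon_0/50$. Then $|V|+2k\le e^{q/10}$ for large $n$. Suppose that each $c^a$ has a system of multipliers with gap less than $\epsilon n$. By (1) and Lemma 1,

$$\sigma_{B_{T_x}}(-u)+\sum_j\lambda_j\beta_j(T_x)=c^a(T_x)-w(\pi)=f(\pi)+\kappa\Big(\max_{x'}a\cdot x'-a\cdot x\Big).$$

Dividing by $\kappa$ gives (4) with $\gamma(a)<m/50$ for every $a$, contrary to Theorem 2.

## 4. A LINEARIZATION TECHNIQUE

FIX A MATROID on $N\le e^{q/10}$ elements, and a point $z^0$ in the convex hull of the incidence vectors of its bases. Put

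$$\varphi(u)=h(u)-u\cdot z^0.$$

This is a convex combination of the functions $\sigma_B$. It is nonnegative, convex, and subadditive, and $\varphi(u)\le\sum_v|u_v|$. For a random vector $u$ write $\|u\|=(\mathbb E\sum_vu_v^2)^{1/2}$, so that

$$(\mathbb E\,\varphi(u)^2)^{1/2}\le\sqrt N\,\|u\|.\tag{5}$$

All random vectors below have finite second moments, and $q$ is taken sufficiently large throughout.

The following theorem allows the mean of a random weight vector to be perturbed. The only requirement is that each *difference* of two weights move by little compared with its expected absolute value.

THEOREM 3. *Let $u$ be a random vector with mean $\mu$, and put $d(v,v')=\mathbb E|u_v-u_{v'}|$. Suppose that the vector $\psi$ and the number $\xi\ge0$ satisfy $|\psi_v-\psi_{v'}|\le d(v,v')/q^4+\xi$ for all $v,v'$. Then*

$$\varphi(\mu+\psi)\le2\,\mathbb E\varphi(u)+N\xi+2Ne^{-q}\|u\|.$$

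The proof is given in section 6.

For a function of standard Gaussian variables, let $P_\rho$ be the operator that multiplies the Hermite component of degree $j$ by $\rho^j$. Equivalently, $P_\rho$ takes the conditional expectation given a $\rho$-correlated copy of the variables. Nelson's inequality [11] states that

$$\|P_\rho F\|_r\le\|F\|_p\qquad\text{if }1<p\le r<\infty\text{ and }\rho^2\le(p-1)/(r-1).\tag{6}$$

LEMMA 2. *Let $G_1,\dots,G_L,Z$ be independent standard Gaussian vectors in $\mathbb R^m$. Put*

$$X=L^{-1/2}\sum_tG_t,\qquad\theta=\sqrt{q/(q+L)},\qquad W=\theta X+\sqrt{1-\theta^2}\,Z.$$

*Let $u$ be a function of $W$ with values in $\mathbb R^N$, and let $\bar u$ be its expectation over $Z$. Let $\Pi$ be the orthogonal projection onto the polynomials in $G_1,\dots,G_L$ that have degree at most two and are affine in each $G_t$. Then*

$$\mathbb E\varphi(\Pi\bar u)\le\mathbb E\varphi(\bar u)+\frac{\mathbb E\varphi(u)+e^{-q/2}\|u\|}{3L}.$$

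*Proof.* Let $\mu=\mathbb Eu$, and put $\psi=(\bar u-\mu)+6L(\Pi\bar u-\bar u)$. Then

$$\Pi\bar u=\Big(1-\frac1{6L}\Big)\bar u+\frac1{6L}(\mu+\psi).$$

Since $\varphi$ is convex and nonnegative, it suffices to show that

$$\mathbb E\varphi(\mu+\psi)\le2\,\mathbb E\varphi(u)+2e^{-q/2}\|u\|.\tag{7}$$

Fix $v,v'$, and write $\Delta=u_v-u_{v'}$ and $\zeta=\psi_v-\psi_{v'}$. Put

$$p=\frac q{q-1},\qquad\rho=(q-1)^{-1/2},\qquad\tau=(q-1)\theta.$$

Then $\theta=\rho\tau\rho$ and $L^{-1/2}\le\tau\le q^{-17/2}$. Regard $F=(P_\rho\Delta)(X)$ as a function of $G_1,\dots,G_L$. By (6), $\|F\|_2\le\|\Delta\|_p$. The projection $\Pi$ commutes with the operators $P$, so

$$\zeta=P_\rho\big[(P_\tau F-\mathbb EF)+6L(\Pi-I)P_\tau F\big].$$

The projection fixes the components of $F$ of degrees zero and one, and it annihilates those of degree at least three. The component of degree two has the form

$$F_2=X^{\mathsf T}AX-\operatorname{tr}A=\frac1L\sum_{s\ne t}G_s^{\mathsf T}AG_t+\frac1L\sum_t(G_t^{\mathsf T}AG_t-\operatorname{tr}A).$$

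Here $\Pi$ removes just the last term, whose norm is $\|F_2\|_2/\sqrt L$. Therefore

$$\|(\Pi-I)P_\tau F\|_2\le\max(\tau^2L^{-1/2},\tau^3)\|F\|_2=\tau^3\|F\|_2.$$

A second application of (6) gives

$$\|\zeta\|_q\le(\tau+6L\tau^3)\|\Delta\|_p\le q^{-5}\|\Delta\|_p.$$

By Hölder's inequality,

$$\|\Delta\|_p\le\|\Delta\|_1^{1-2/q}\|\Delta\|_2^{2/q}\le e^2\big(\|\Delta\|_1+e^{-q}\|\Delta\|_2\big).$$

Set $b=(\|\Delta\|_1+e^{-q}\|\Delta\|_2)/q^4$, so that $\|\zeta\|_q\le b/e$. If $b>0$, then

$$\mathbb E(|\zeta|-b)^+\le\mathbb E|\zeta|^q/b^{q-1}\le be^{-q};$$

if $b=0$, then $\zeta=0$. Since $\|\Delta\|_1=d(v,v')$, we conclude that

$$\mathbb E\big(|\zeta|-d(v,v')/q^4\big)^+\le3q^{-4}e^{-q}\|\Delta\|_2\le e^{-q}\|u\|.$$

For each value of $\psi$, apply Theorem 3 with the least admissible $\xi$. Summing the last inequality over all pairs gives $\mathbb E\xi\le N^2e^{-q}\|u\|$. The total error is thus at most $(N^3+2N)e^{-q}\|u\|$, and (7) follows. This completes the proof.

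We shall apply Lemma 2 to $L$ groups of blocks in succession. Its error involves the vector before averaging over $Z$. To control that error, we keep $q$ levels of averaging.

Let $G_{st}$, $1\le s,t\le L$, and $Z_1,\dots,Z_q$ be independent standard Gaussian vectors in $\mathbb R^m$. We call the $G_{st}$ *blocks*. From now on,

$$X=\frac1L\sum_{s,t}G_{st},\qquad Y=\frac1{\sqrt2}\Big(X+\frac1{\sqrt q}\sum_jZ_j\Big).$$

Both are standard Gaussian vectors. Let $\mathcal P$ be the span of the monomials in the blocks that have degree at most one in each block, and degree at most two in each group $G_{s1},\dots,G_{sL}$.

LEMMA 3. *Let $u$ be a function of $Y$ with values in $\mathbb R^N$, and let $U$ be its coordinatewise orthogonal projection onto $\mathcal P$. Then*

$$\mathbb E\varphi(U)\le\tfrac32\,\mathbb E\varphi(u)+e^{-q/2}\|u\|.$$

*Proof.* Let $\Pi_s$ be the projection of Lemma 2, acting on the $s$th group with all other variables held fixed. Let $E_j$ denote expectation over $Z_{j+1},\dots,Z_q$. These are commuting orthogonal projections. Put

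$$U_{s,j}=\Pi_1\cdots\Pi_sE_ju,\qquad\Phi_{s,j}=\mathbb E\varphi(U_{s,j})\qquad(0\le s\le L,\ 0\le j\le q).$$

Then $U_{L,0}=U$ and $\|U_{s,j}\|\le\|u\|$.

Let $s\ge1$ and $j<q$, and fix all variables except the $s$th group and $Z_{j+1}$. The vector $U_{s-1,j+1}$ depends on the free variables only through

$$L^{-1}\sum_tG_{st}+q^{-1/2}Z_{j+1},$$

which is a multiple of the vector $W$ of Lemma 2. Its expectation over $Z_{j+1}$ is $U_{s-1,j}$. Applying Lemma 2 and averaging over the fixed variables, we obtain

$$\Phi_{s,j}\le\Phi_{s-1,j}+\frac{\Phi_{s-1,j+1}+e^{-q/2}\|u\|}{3L}.$$

Let $M_j=\max_s\Phi_{s,j}$. Jensen's inequality gives $\Phi_{0,j}\le\mathbb E\varphi(u)$, so summation over $s$ yields

$$M_j\le\mathbb E\varphi(u)+\tfrac13e^{-q/2}\|u\|+\tfrac13M_{j+1}.$$

By (5), $M_q\le\sqrt N\|u\|$. Hence

$$M_0\le\tfrac32\,\mathbb E\varphi(u)+\tfrac12e^{-q/2}\|u\|+3^{-q}\sqrt N\|u\|,$$

which proves the lemma.

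## 5. A REPLACEMENT METHOD

WHEN ALL BLOCKS but one are fixed, the vector $U$ is Gaussian. For Gaussian weights with a given mean, the expected weight of a maximum base is monotone in the variances of the differences. For a matroid of rank one this is the Sudakov–Fernique inequality. We use the usual interpolation proof [2]; see reference 10 for the related comparison of supermodular functions.

LEMMA 4. *Let $u,u'$ be Gaussian vectors with the same mean. If $\operatorname{Var}(u'_v-u'_{v'})\le\operatorname{Var}(u_v-u_{v'})$ for all $v,v'$, then $\mathbb E\varphi(u')\le\mathbb E\varphi(u)$.*

*Proof.* As the means agree, it suffices to treat $h$. Where the weights are distinct, $\partial h/\partial u_v$ is 1 if $v$ is not spanned by the heavier elements, and 0 otherwise. This is nonincreasing in each of the other weights. Also, $h(u+t\mathbf 1)-h(u)$ is $t$ times the rank of the matroid.

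Let $\tilde h$ be the convolution of $h$ with a narrow Gaussian density. By these two observations, its Hessian $H$ has nonpositive off-diagonal entries and zero row sums. Its entries are bounded.

Write $u=\mu+g$ and $u'=\mu+g'$, with $g$ and $g'$ independent. Gaussian integration by parts gives

$$\frac d{dt}\mathbb E\,\tilde h\big(\mu+\sqrt t\,g+\sqrt{1-t}\,g'\big)=\frac12\sum_{\{v,v'\}}\mathbb E(-H_{vv'})\big[\operatorname{Var}(u_v-u_{v'})-\operatorname{Var}(u'_v-u'_{v'})\big]\ge0.$$

Integrate from 0 to 1, and let the width of the density tend to zero. This completes the proof.

A *pseudorandom block* is a vector

$$G'=\frac1{10\sqrt q}\sum_{k=1}^qy_kr_k,$$

where the $y_k$ are standard Gaussian numbers, the $r_k$ are random codewords, and all are independent. Its coordinates have mean zero and variance $1/100$, and they are uncorrelated.

Consequently, the monomials spanning $\mathcal P$ remain orthogonal when any of the blocks are replaced by independent pseudorandom blocks. The norm of a monomial is divided by 10 for each replaced block that occurs in it.

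LEMMA 5. *Let $U$ have all its coordinates in $\mathcal P$. Let $U'$ be the same polynomial evaluated at independent pseudorandom blocks $G'_{st}$. Then*

$$\mathbb E\varphi(U')\le\mathbb E\varphi(U)+e^{-q/2}\|U\|.$$

*Proof.* Fix $b\in\mathbb R^m$. The even moments of $b\cdot r_k$ up to order $2q$ are those of a sum of independent signs, and so are at most the corresponding Gaussian moments. Therefore

$$\mathbb E\Big(\sum_{k=1}^q(b\cdot r_k)^2\Big)^q\le q(q+2)\cdots(3q-2)\,|b|^{2q}\le(3q)^q|b|^{2q}.$$

Given the codewords, $b\cdot G'$ is Gaussian with variance $\sum_k(b\cdot r_k)^2/(100q)$. By Markov's inequality, this exceeds $|b|^2$ with probability at most $(0.03)^q<e^{-3q}$.

Replace the blocks one at a time. With the other blocks fixed, the polynomial has the form $\mu+AG$ in the block being replaced. Apply the preceding estimate to each difference $b$ of two rows of $A$. Except with probability $N^2e^{-3q}\le e^{-2q}$, the codewords are such that Lemma 4 applies to $\mu+AG$ and $\mu+AG'$.

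The norm of the polynomial never exceeds $\|U\|$ during the replacements. By (5) and the Cauchy–Schwarz inequality, the exceptional event contributes at most $e^{-q}\sqrt N\|U\|$ to the expectation. There are $L^2$ replacements, and $L^2e^{-q}\sqrt N\le e^{-q/2}$. This completes the proof.

*Proof of Theorem 2.* Suppose that $\gamma(a)\le m/50$ for every $a$. Both sides of (4) are then at most $3m$.

We first bound the multipliers. Suppose two consecutive distinct values of $u(a)$ differ by more than $3m$, and let $A$ be the set of elements above the jump. By (2), the integer $\sigma_{B_x}(1_A)$ is zero for every $x$. By (2) again, we may lower all weights in $A$ until the jump is $3m$ without changing any $\sigma_{B_x}(u(a))$. After doing this at every large jump and adding a constant, we have $0\le u_v(a)\le3m|V|$.

Discard any $\beta_j$ that vanishes on $\mathcal X$, and scale the others to have maximum 1. Then $\lambda_j(a)\le3m$.

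Next we absorb the inequalities. For each $j$, add to the matroid a direct summand consisting of two parallel elements, with weights $0$ and $-\lambda_j(a)$. Let $z^x$ be the incidence vector of $B_x$, extended by the values $1-\beta_j(x)$ and $\beta_j(x)$ on these two elements. The enlarged matroid has $N\le e^{q/10}$ elements, and each $z^x$ is a convex combination of its bases. The left side of (4) is now $h(u(a))-u(a)\cdot z^x$.

Fix $x^0\in\mathcal X$, and define $\varphi$ using $z^0=z^{x^0}$. By (4),

$$u(a)\cdot(z^x-z^0)=a\cdot(x-x^0)\qquad\text{for all }a\text{ and }x.\tag{8}$$

Take $a=\operatorname{sign}Y$, which is uniform on $\{\pm1\}^m$, and let $u=u(a)$. Then $\|u\|\le3mN^{3/2}$, so $e^{-q/2}\|u\|=o(m)$. By (3) and (4), $\mathbb E\varphi(u)\le m/50+o(m)$. Let $U$ be the projection of $u$ onto $\mathcal P$. Lemmas 3 and 5 give

$$\mathbb E\varphi(U')\le0.03\,m+o(m).\tag{9}$$

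We now bound the same quantity from below. Let $p_i$ be the projection of $\operatorname{sign}Y_i$ onto $\mathcal P$. Projecting (8) gives, for each $x\in\mathcal X$,

$$U\cdot(z^x-z^0)=\sum_ip_i\,(x_i-x_i^0).$$

This is an identity of polynomials, so it also holds at the pseudorandom blocks. Denote values there by primes. Since $h(U')\ge U'\cdot z^x$, we have

$$\varphi(U')\ge\sum_ip'_i\,(x_i-x^0_i)\qquad\text{simultaneously for all }x\in\mathcal X.\tag{10}$$

The vector $X'=L^{-1}\sum G'_{st}$ is a combination of $K$ codewords, and each of its coordinates is Gaussian with variance $1/100$. Almost surely $\operatorname{sign}X'\in\mathcal X$, and we use this vector as $x$ in (10).

The polynomial $p_i$ has no constant term, so $\mathbb Ep'_i=0$. Since $\mathbb E|Y_i|=\sqrt{2/\pi}$, its linear part is $X_i/\sqrt\pi$. The remainder has Gaussian norm at most 1 and consists of monomials of degree at least two. At the pseudorandom blocks it therefore has norm at most $1/100$. Thus

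$$\mathbb E\,[p'_i\operatorname{sign}X'_i]\ge\frac{\mathbb E|X'_i|}{\sqrt\pi}-\frac1{100}=\frac{\sqrt2}{10\pi}-\frac1{100}>0.035.$$

By (10), $\mathbb E\varphi(U')>0.035\,m$. This contradicts (9) and completes the proof.

## 6. EXCHANGES IN MATROIDS

IT REMAINS TO prove Theorem 3. We use three standard facts [16]. Any two bases are joined by at most $N$ single exchanges. A base that is not of maximum weight can be improved by a single exchange. The bases of maximum weight are themselves the bases of a matroid on the same set.

Call two elements *exchangeable* in a matroid if two of its bases differ by exchanging one for the other. In the matroid of maximum-weight bases, exchangeable elements have equal weights, and they were already exchangeable in the original matroid.

*Proof of Theorem 3.* Give an exchange of $v$ for $v'$ the *length* $d(v,v')$, and put

$$D=\max d(v,v')\le2\|u\|,\qquad s(B)=\mathbb E\sigma_B(u)=\mathbb Eh(u)-\mu(B).$$

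The symbols $h$, $\sigma$, and $s$ always refer to the original matroid. We claim that any two bases $B,B'$ are joined by a sequence of exchanges of total length at most

$$q^4\big(s(B)+s(B')\big)+Ne^{-q}D.\tag{11}$$

We may assume $D>0$. We maintain a current matroid and two current bases of it, beginning with the original matroid and $B,B'$. Let $S$ denote the sum of the values of $s$ at the two current bases, and $S_0$ its initial value.

To *refine* by an integer vector $y$, improve both current bases by single exchanges in the current matroid until they have maximum $y$-weight there. Then pass to the matroid of maximum-weight bases. Each exchange gains at least 1. So the number of exchanges is at most the sum of $\sigma(y)$ at the two bases before the refinement; call this sum the *cost* of $y$.

The process has $2q$ stages. At the start of a stage, all exchangeable pairs have $d\le\ell$, where initially $\ell=D$. The stage halves $\ell$ in two steps. Put $g=\ell/(4q^2)$.

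*First step.* Let $y_v=\lfloor\mu_v/g+t\rfloor$, with $t$ uniform in $[0,1)$. A greedy base for $\mu$ is also maximum for $y$, and the mean of $y$ is $\mu/g$. Hence, for any base $\hat B$, the mean of $\sigma_{\hat B}(y)$ is $\sigma_{\hat B}(\mu)/g$. By Jensen's inequality this is at most $s(\hat B)/g$.

Choose $t$ so that the cost of $y$ is at most $S/g$, and refine by $y$. The exchanges have total length at most $4q^2S$. Each increases the $y$-weight, and hence the $\mu$-weight, so $S$ does not increase. From now on, exchangeable elements satisfy

$$|\mu_v-\mu_{v'}|<g.\tag{12}$$

*Second step.* Let $R$ be the set of currently exchangeable pairs with $d>\ell/2$. While $R$ is nonempty, proceed as follows.

For a set $A$ of elements, let $p(A)$ be the fraction of the pairs in $R$ that have exactly one member in $A$. The level set $\{u>t\}$ separates $v$ from $v'$ for an interval of values of $t$ of length $|u_v-u_{v'}|$. Together with (2), this gives

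$$\mathbb E\int p(\{u>t\})\,dt>\frac\ell2,\qquad\mathbb E\int\operatorname{cost}(1_{\{u>t\}})\,dt=S.$$

Therefore some $A$ has $p(A)>0$ and $\operatorname{cost}(1_A)\le2p(A)S/\ell$. Refine by $1_A$.

The exchanges have total length at most $2p(A)S$. By (12), each changes $S$ by less than $g$, so $S$ is multiplied by at most $1+p(A)/(2q^2)$. The pairs separated by $A$ cease to be exchangeable, so $R$ loses at least the fraction $p(A)$ of its members.

The sum of these fractions over the whole step is at most

$$1+\frac12+\dots+\frac1{N^2}\le1+2\ln N\le q.$$

Thus one stage multiplies $S$ by at most $e^{1/(2q)}$, and $S\le eS_0$ throughout the process. The total length of the exchanges in all stages is at most

$$2q\,(4q^2+2q)\,eS_0\le q^4S_0.$$

After the last stage, every exchangeable pair has $d\le2^{-2q}D\le e^{-q}D$. Join the two current bases by at most $N$ exchanges in the final matroid. This proves (11).

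Finally, define $\psi'_v=\min_{v'}\big(\psi_{v'}+d(v,v')/q^4\big)$. Then $\psi_v-\xi\le\psi'_v\le\psi_v$. Since $d$ satisfies the triangle inequality, $|\psi'_v-\psi'_{v'}|\le d(v,v')/q^4$. By (11),

$$\psi'(B)-\psi'(B')\le s(B)+s(B')+Ne^{-q}D.$$

Also $\mu(B)-\mu(B')=s(B')-s(B)$. Adding, and maximizing over $B$, we find

$$\sigma_{B'}(\mu+\psi')\le2s(B')+Ne^{-q}D.$$

Average this over a representation of $z^0$ as a convex combination of bases $B'$. The result is $\varphi(\mu+\psi')\le2\,\mathbb E\varphi(u)+2Ne^{-q}\|u\|$. Replacing $\psi'$ by $\psi$ adds at most $N\xi$. This completes the proof.

## 7. OTHER RELAXATIONS

THEOREM 1 APPLIES to several matroids used together, such as the three that describe directed tours in reference 7. Suppose every tour is represented by a common base of $r$ matroids on a set $V$, and we minimize over the intersection of their base polytopes. By duality, the value is obtained by splitting the weights among the matroids and adding the $r$ minima. This is a bound $w(\pi)$ for their direct sum. The gap therefore persists whenever $r|V|\le\exp(n^\delta)$.

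The theorem also covers the addition of subproblems that are shortest-path problems in fixed acyclic networks, as in dynamic programming, with each tour represented by a path. Each arc contributes one nonnegativity constraint to the size. The nonsymmetric problem inherits the result, since we may orient each tour arbitrarily and use symmetric weights.

The theorem does not cover branching, or matroids and cutting planes selected after the weights have been seen. The $2^m$ problems of Lemma 1 do not depend on the relaxation, however, so the relaxation may be designed with full knowledge of that family.

Some restriction on size is necessary. The dynamic program of reference 6 gives a relaxation of size $2^{O(n)}$ with no gap. Our constants $\epsilon$ and $\delta$ are small, and we have not computed them. It remains open whether a constant relative gap persists for matroids of size $2^{o(n)}$, as it does for linear programs.
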